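# FEDTURN: Minimax Accuracy and Near-Optimal Incentives for Resource-Constrained Private Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Incentive mechanisms for private federated learning usually value data and privacy through a convergence upper bound for one algorithm. We determine their value over all private gradient protocols, for smooth Polyak–Łojasiewicz objectives in high dimension. First, a scalar recursion characterizes the minimax error of every schedule of data volumes and privacy budgets. Its lower bound covers arbitrary private messages and adaptive servers. Second, when each edge node has total computation and privacy budgets, a single explicit equation gives the minimax error up to absolute constants. The optimum is attained when nodes take turns, whereas spreading the budgets evenly over $T$ rounds can lose a factor of order $T$. Third, the same equation yields a payment rule that uses no information about costs. When nodes know one another's costs, every equilibrium is within constant factors of an omniscient planner that is denied one node. A weaker guarantee holds under arbitrary incomplete information.

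## I. INTRODUCTION

In federated learning, a cloud server trains a model from messages sent by edge nodes. A message becomes more useful when its sender processes more data or adds less privacy noise. Both actions are costly, so the server has to pay for them.

Liu and Wang [1] formulate this trade as a game, FEDBUD. In each round a node chooses a data volume and a privacy budget, subject to long-run limits on their sums of squares. Two bottlenecks stand between such a formulation and an optimal system: 1) *Valuation*. An upper bound for one algorithm does not tell the server what a schedule is worth. 2) *Efficiency*. Finding an equilibrium of one payment rule does not show that the money is well spent.

On the first bottleneck, existing designs optimize a convergence bound or another surrogate [1]–[4]. Federated privacy lower bounds are known for convex learning and parametric estimation [5], [6]. Menart and Nikolov [7] study the total gradient complexity of convex optimization with private oracles. Without privacy, the complexity of Polyak–Łojasiewicz (PL) optimization was determined for exact gradients in [8] and for stochastic gradients in [9], [10]. These results concern total sample or query counts. They do not value a schedule in which noisy and accurate rounds are interleaved.

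On the second bottleneck, proportional sharing is a standard tool of budget-feasible procurement [11], and deviation arguments are a standard way to bound inefficiency [12]. Both need a valuation to work with. Here data and privacy are complements, and so are early and late rounds.

This leads to two questions:

1. *What is the smallest error attainable with given resources?*
2. *Can a server that does not know the costs buy nearly that accuracy?*

Our contributions are as follows.

- We characterize the minimax error of every schedule (Theorem 1).
- We solve the resource-constrained problem of [1] up to absolute constants, for arbitrary heterogeneous budgets (Theorem 2).
- We give a mechanism, FEDTURN, whose equilibria are compared with the best protocol under the best allocation (Theorem 3).

To our knowledge, all three results are new. The lower bound builds on randomly rotated chains and randomly hidden gradients [13], [14], and on geometrically shrinking chains [8], [10]. Penalizing movement outside the hidden subspace appears in [7], [15], and charging information for each hidden direction appears in [7]. Our new ingredient is a globally PL chain in which each direction must be learned to *constant correlation* before the next appears. It needs dimension nearly linear in the condition number. The dimension used in [10] is quadratic in the condition number and polynomial in the inverse accuracy.

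## II. PROBLEM FORMULATION AND ANALYSIS

### A. Private Federated Gradient Protocols

A server and $N$ nodes minimize $F(w)=\frac\lambda2\|w\|^2+\ell(w)$ over $\mathbb R^d$. The weight decay $\lambda\ge0$ is public.

In round $t=0,\dots,T-1$, node $k$ is assigned an integer data volume $B_k^t\ge0$, a privacy budget $\varepsilon_k^t\in[0,1]$, a list of $B_k^t$ query points, and a randomized message map. It draws one fresh record per query point, and each record gives an estimate of $\nabla\ell$ at that point. It applies the map to these estimates and sends the result. An idle node has $B_k^t=\varepsilon_k^t=0$.

A map with budget $\varepsilon$ must be $\varepsilon^2/2$-zCDP [16]. That is, on inputs differing in one estimate, its output laws have Rényi divergence at most $\alpha\varepsilon^2/2$ for every order $\alpha>1$. This includes the Gaussian mechanism and all $\varepsilon$-differentially private maps.

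All assignments may depend on earlier messages and on the server's randomness. The server finally outputs $\hat w$, whose *error* is $F(\hat w)-F^*$.

### B. Minimax Analysis for Arbitrary Schedules

**Assumption 1.** $F$ is $L$-smooth, meaning that $\nabla F$ is $L$-Lipschitz, and $F(0)-F^*\le\Delta$.

**Assumption 2.** $F(w)-F^*\le\|\nabla F(w)\|^2/(2\mu)$ for all $w$. We write $\kappa=L/\mu\ge1$.

**Assumption 3.** Given the past and the current assignments, the estimates are independent, unbiased, and of norm at most $C$, where $C^2\ge L\Delta$.

**Assumption 4** (lower bounds only). The total data volume is at most $Q$, where $Q\ge1$. Moreover, $\kappa\ge c_0$ and $d\ge c_0\kappa\log(\kappa Q)$ for a sufficiently large absolute constant $c_0$.

Assumption 2 is the PL inequality, which is the inequality stated under the name of strong convexity in [1]. An *instance* is an objective with estimates satisfying Assumptions 1–3.

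Define the *information* of a message and of a round by
$$I_k^t=\min\Big\{B_k^t,\ \frac{(B_k^t\varepsilon_k^t)^2}{d}\Big\},\qquad I^t=\sum_k I_k^t .$$
For a rate $a>0$, define the *precision* $P_t=P_t(a)$ by
$$P_0=\frac{C^2}{\mu\Delta},\qquad P_{t+1}=P_t+a\min\{P_t,\ I^t\}.\tag{1}$$

**Theorem 1.** There are absolute constants $c_1,c_2>0$ with the following properties.

(a) For every fixed schedule, noisy gradient descent with suitable weights and step sizes has expected error at most
$$\frac{C^2}{\mu\,P_T(1/(10\kappa))}.$$

(b) Under Assumption 4, consider any protocol for which $P_T(c_1/\kappa)\le\bar P$ on every transcript. On some instance, its error is at least $c_2C^2/(\mu\bar P)$ with probability at least $3/4$.

The proof is given in Appendices A and B. For a fixed schedule, the two bounds agree up to a constant factor and a constant rescaling of $\kappa$. By (1), information beyond the current precision is wasted, however the server processes it. The order of the rounds therefore matters.

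## III. GAME FORMULATION

### A. Resources of Edge Nodes

Node $k$ commits a *bundle* $b_k=(n_k,m_k)$, where $n_k$ is an integer and $0\le m_k\le n_k$. As in [1], the server must respect
$$\sum_t(B_k^t)^2\le n_k,\qquad \sum_t(\varepsilon_k^t)^2\le m_k.\tag{2}$$
The restriction $m_k\le n_k$ loses nothing, since $\varepsilon_k^t\le B_k^t$.

Committing a bundle costs $E_k(b_k)\in[0,\infty]$, where $\infty$ encodes a hard limit. We assume only that
$$E_k(0)=0,\qquad E_k(b\vee b')\le E_k(b)+E_k(b'),\tag{3}$$
where $\vee$ is the coordinatewise maximum. The inequality holds for every sum of a nonnegative computation cost and a nonnegative privacy cost, convex or not. In particular, it holds for the capped cost $\alpha_kn+\beta_km$ of [1].

### B. Objective of the Cloud Server

Let $\mathcal E^*(b)$ be the minimax expected error of the profile $b=(b_k)_k$. The infimum is over protocols that always respect (2), with any number of rounds. The supremum is over instances. The server has a monetary budget $R>0$ and does not know the costs.

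### C. Stackelberg Game

The server first announces a payment rule. The nodes then choose bundles simultaneously, each maximizing expected payment minus cost.

Each node acts on its own information, which contains its cost function and possibly other signals. This information may be arbitrarily correlated across nodes. In an *equilibrium*, no node gains in expectation by using another function of its information. This covers mixed Nash, Bayes–Nash and correlated equilibria.

## IV. METHODOLOGY

### A. Optimal Use of Resources by the Cloud Server

For a bundle $b_k$, put
$$x_k=\sqrt{\frac{n_km_k}{d}},\qquad y_k=\min\Big\{\frac{n_km_k}{d},\ \frac{n_k}{d},\ \Big(\frac{n_k^2m_k}{d}\Big)^{1/3}\Big\}.$$
Define its *score* at precision $P$, and the *clearing precision* of the profile, by
$$S(b_k,P)=\min\Big\{\frac{x_k}{\sqrt P},\frac{y_k}{P}\Big\},\qquad P^*(b)=\min\Big\{P\ge P_0:\ \sum_kS(b_k,P)\le\kappa\Big\}.\tag{4}$$
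The score is nondecreasing in the bundle, and
$$S(b_k,r^2P)\le S(b_k,P)/r\qquad(r\ge1).\tag{5}$$
If $P^*>P_0$, the scores at $P^*$ sum to exactly $\kappa$.

**Theorem 2.** Under Assumption 4 with $Q=1+\sum_kn_k$,
$$\mathcal E^*(b)=\Theta\Big(\frac{C^2}{\mu P^*(b)}\Big),$$
with absolute constants. Algorithm 1 below attains the upper bound in every dimension.

The proof is given in Appendix C. Each node enters (4) through two numbers, and the dependence between rounds has disappeared.

### B. Equilibrium Strategies of Edge Nodes

FEDTURN pays node $k$ the amount
$$R\cdot S(b_k,P^*(b))/\kappa.\tag{6}$$
The payments total at most $R$. Committing nothing yields utility zero, so participation is voluntary.

Let $P^-(b)=\min_kP^*(0,b_{-k})$ be the clearing precision after the most valuable node is removed.

**Theorem 3.** Let $b$ be any equilibrium under (6).

(a) For every strategy profile $b^\circ$,
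$$\Pr\{P^*(b)<P^-(b^\circ)/64\}\le\frac2R\,\mathbb E\sum_kE_k(b_k^\circ).$$

(b) Suppose the nodes know one another's costs. Define
$$\mathrm{OPT}=\max_k\ \inf\Big\{\mathcal E^*(b'):\ b'_k=0,\ \sum_iE_i(b_i')\le R/40\Big\},$$
and suppose Assumption 4 holds for these profiles $b'$. With probability at least $9/10$ over $b$, Algorithm 1 has expected error $O(\mathrm{OPT})$.

The proof is given in Appendix D. The planner in (b) knows all costs, pays no more than cost, and may use any protocol.

For commonly known continuous costs on compact feasible sets, payoffs are continuous, so a mixed equilibrium exists [17]. For the costs of [1], $R/40$ can be replaced by $R$ whenever the planner's nonzero bundles have $n_k\ge40$. Indeed, passing to $(\lfloor n_k/40\rfloor,m_k/80)$ divides the cost by at least $40$ and $P^*$ by at most $6400$.

### C. Complete Workflow for FEDTURN

Let $r_k=\lceil\max\{1,m_k,(m_k\sqrt{n_k}/d)^{2/3}\}\rceil$. Split each bundle with $m_k>0$ into $r_k$ equal *pieces*, each of *size* $x_k/r_k$.

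To spend a fraction $f$ of a piece $(n',m')$ is to request a Gaussian message with $B=\lfloor\sqrt{fn'}\rfloor$ and $\varepsilon=\sqrt{fm'}$. This uses the fraction $f$ of its original size.

> **Algorithm 1: FEDTURN**
>
> *Commitment phase.* Announce (6), collect the bundles, compute $P^*$, and pay.
>
> *Training phase.* Put $h_\tau^2=P_0(1+\frac1{40\kappa})^\tau$. For $\tau=0,1,\dots$, while $h_\tau^2<P^*$, apply the first rule that fits.
>
> 1. If a piece has remaining size at least $h_\tau$, spend size $h_\tau$ of it. If less than $2h_\tau$ remains, spend all of it instead.
> 2. If the squared remaining sizes sum to at least $h_\tau^2$, exhaust a set of pieces whose squared remaining sizes sum to a value in $[h_\tau^2,2h_\tau^2]$.
> 3. Otherwise stop.
>
> Messages from the same node go in separate rounds. After each round, update the model as in Theorem 1(a).

The algorithm uses $O(\kappa\max_kr_k\cdot\log(2P^*/P_0))$ rounds.

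## V. ANALYTICAL COMPARISON

Consider $N$ identical nodes with $m\le1$ and $n\le d^2$. Then $r_k=1$ and $y_k=x_k^2$, and Theorem 2 gives
$$\mathcal E^*=\Theta\Big(\min\Big\{\Delta,\ \frac{dC^2}{\mu nm}\max\Big(\frac\kappa N,\frac{\kappa^2}{N^2}\Big)\Big\}\Big).\tag{7}$$

**Number of nodes.** Once it is below $\Delta$, the error falls quadratically in $N$ up to $N\approx\kappa$, and linearly afterwards.

**Even pacing.** The virtual queues of [1] steer each node toward the per-round allowances $n/T$ and $m/T$. Any schedule that stays within constant multiples of these allowances has $\sum_tI^t=O(Nnm/(dT))$. By Theorem 1(b), its minimax error is
$$\Omega\Big(\min\Big\{\Delta,\ T\cdot\frac{\kappa dC^2}{\mu Nnm}\Big\}\Big).$$
For $N\ge\kappa$, this exceeds (7) by a factor of order $T$, until the trivial error $\Delta$ is reached. No choice of optimizer or privacy mechanism removes the loss.

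## VI. CONCLUSION

We have determined the minimax value of data volume and privacy budget, and turned it into a payment rule with near-optimal equilibria. The constants are not optimized.

The results assume that bundles can be enforced, that estimates are unbiased, and that each message has $\varepsilon\le1$ and uses one fresh batch of queries. They do not cover several adaptive local steps within a message. The hard objectives are nonconvex, so the convex subclass may admit better rates.

## APPENDIX A: THE HARD OBJECTIVE

Fix integers $K\ge2$ and $M\le d$, orthonormal vectors $u_1,\dots,u_M$, and $s_1>0$. Put
$$s_j^2=s_1^2(1-1/K)^{j-1},\qquad z_j=\sum_{i\le j}s_iu_i,\qquad w_j=\langle u_j,w\rangle .$$
Note that $\sum_{i\ge j}s_i^2\le Ks_j^2$. Let $\Pi_j$ project onto the orthogonal complement of $u_1,\dots,u_{j-1}$. Define the correlation $\rho_j(w)=w_j/\|\Pi_jw\|$, with $0/0=0$.

**Lemma 4.** There are an absolute constant $\Lambda\ge2$ and functions $H_0=0,H_1,\dots,H_M$, with $H_l$ determined by $u_1,\dots,u_l$, such that the following hold for $\Phi=\frac12\|w\|^2-H_M$.

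1. $\Phi$ is $\Lambda$-smooth, $\Phi-\Phi^*\le\Lambda K\|\nabla\Phi\|^2$, and $\Phi(0)-\Phi^*\le\Lambda Ks_1^2$.
2. $\|\nabla H_l\|\le\Lambda\sqrt Ks_1$ and $\|\nabla H_l-\nabla H_{l-1}\|\le\Lambda s_l$ everywhere.
3. Suppose $\rho_l(w)\le1/(\Lambda\sqrt K)$ for all $l>j$. Then $\Phi(w)-\Phi^*\ge\frac15\sum_{l>j}s_l^2$. If also $\rho_j(w)\le\frac12$, then $\nabla H_l(w)=\nabla H_j(w)$ for all $l\ge j$.

*Proof.* We will choose absolute constants $A\ge100$ and then $\omega\in(0,1/100]$.

**Construction.** Fix a $C^\infty$ nonincreasing function $\chi$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$. Let $\psi$ and $\zeta$ vanish near $-\infty$. Their derivatives interpolate the following knots linearly and vanish outside them:
$$\psi':\ (\omega,0),\ (\tfrac12+\omega,1),\ (2,1),\ (3,0);$$
$$\zeta':\ (-\omega,0),\ (\omega,2\omega),\ (5\omega,-2\omega),\ (7\omega,0).$$
Then $0\le\psi\le3$, $0\le\psi'\le1$ and $|\psi''|\le2$. The function $\zeta$ is supported on $[-\omega,7\omega]$, with $0\le\zeta\le4\omega^2$, $|\zeta'|\le2\omega$ and $|\zeta''|\le1$.

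Let $\varphi(\tau)=\tau^2/2-\psi(\tau)$. Direct computation gives $\min\varphi=\varphi(1)=\omega-\frac14$, and
$$\varphi'(\tau)(\tau-1)\ge(\tau-1)^2\quad\text{for }\tau\ge\tfrac12+\omega,\tag{8}$$
$$\varphi'(\tau)-\zeta'(\tau)\le-\omega\quad\text{for }\tau<\tfrac12+\omega.\tag{9}$$

Define the *wells*
$$f_j=s_j^2\,\psi(w_j/s_j)\,\gamma_j,\qquad\gamma_j=\chi\Big(\frac{\|w-z_{j-1}\|^2}{AKs_j^2}\Big).$$
Put $W_j^l=\sum_{j<i\le l}f_i$ and $D_j=\sum_{i<j}(w_i-s_i)^2$. For $j\le l$, define the *links*
$$g_j^l=s_j^2\,\zeta\Big(\frac{w_j}{s_j}\Big)\chi\Big(\frac{100D_j}{s_j^2}\Big)\Big[1-\Big(1-\chi\Big(\frac{\|\Pi_jw\|^2}{s_j^2}\Big)\Big)\chi\Big(\frac{100W_j^l}{s_j^2}\Big)\Big].$$
Set $H_l=\sum_{j\le l}(f_j+g_j^l)$. The wells reward reaching $w_j=s_j$, and the links remove the intermediate stationary points.

All these functions have locally Lipschitz gradients and are twice differentiable off finitely many hyperplanes. It therefore suffices to bound Hessians there.

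**Smoothness.** The derivatives of $\gamma_j$ vanish unless $\|w-z_{j-1}\|^2/(AKs_j^2)\in[1,2]$. In that case
$$\sqrt A-1\le\frac{\|w-z_M\|}{\sqrt Ks_j}\le\sqrt{2A}+1 .$$
This confines $s_j^2$ to a range of ratio at most $4$, so at most $2K$ indices qualify. For those indices, $\|\nabla\gamma_j\|=O(1/(\sqrt{AK}s_j))$ and $\|\nabla^2\gamma_j\|=O(1/(AKs_j^2))$.

The Hessian of any sum of distinct wells is
$$\sum_j\gamma_j\psi''u_ju_j^\top+\sum_js_j\psi'\,(u_j\nabla\gamma_j^\top+\nabla\gamma_ju_j^\top)+\sum_js_j^2\psi\,\nabla^2\gamma_j .$$
By orthonormality, the three sums have norms at most $2$, $O(A^{-1/2})$ and $O(A^{-1})$. Likewise,
$$\nabla\sum_jf_j=\sum_j\gamma_js_j\psi'(w_j/s_j)u_j-\sum_j\nu_j\,(w-z_{j-1}),\tag{10}$$
where $\nu_j\ge0$, $\sum_j\nu_j=O(1/A)$, and $\nu_j=0$ if $\|w-z_{j-1}\|^2\le AKs_j^2$. These bounds are uniform in $\omega$. Fix $A$ so that every sum of distinct wells is $3$-smooth and $\sum_j\nu_j\le1/10$.

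A nonnegative $3$-smooth function $V$ satisfies $\|\nabla V\|^2\le6V$. This applies to $D_j$, $\|\Pi_jw\|^2$ and $W_j^l$. Hence each cutoff in $g_j^l$ has gradient $O(1/s_j)$ and Hessian $O(1/s_j^2)$. So $g_j^l$ is $O(1)$-smooth, and $\|\nabla g_j^l\|=O(\omega s_j)$. Fix $\omega$ so that
$$\|\nabla g_j^l\|\le s_j/20 .$$

The link $g_j^l$ is supported in the closed set
$$U_j=\{|w_j|\le7\omega s_j,\ D_j\le s_j^2/50\}.$$
On $U_j$ we have $w_i\ge0.85s_i$ for all $i<j$. These sets are therefore disjoint, and every $H_l$ is $O(1)$-smooth.

**Proof of part 1.** We show that
$$\|w-z_M\|=O(\sqrt K)\,\|\nabla\Phi(w)\|.\tag{11}$$
Let $i$ be the first index with $w_i<(\frac12+\omega)s_i$. Let $m$ be the first index with $\|w-z_{m-1}\|^2>AKs_m^2$. Each is $M+1$ if no such index exists, and here we put $s_{M+1}=0$. The point $w$ can lie in $U_j$ only for $j=i$.

*Case $m\le i$.* Put $v=w-z_{m-1}$, so that $\sqrt Ks_m\le\|v\|/10$. By (8), the gradient of $\frac12\|w\|^2-\sum_{j<m}f_j$ has norm at least $\|v\|$. By (10), the remaining wells and the link contribute at most
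$$\sqrt Ks_m+\tfrac1{10}(\|v\|+\sqrt Ks_m)+\tfrac1{20}s_m\le\tfrac14\|v\| .$$
Since $\|w-z_M\|\le1.1\|v\|$, (11) follows.

*Case $i<m$.* Now $\|w-z_M\|\le(\sqrt A+1)\sqrt Ks_i$, so it suffices to prove $\|\nabla\Phi\|\ge\omega s_i$. Write $g=g_i^M$ and $\nu=\sum_j\nu_j$. For $j\le i$ we have $\gamma_j=1$ and $\nu_j=0$. Hence, for $j\le i$,
$$\langle u_j,\nabla\Phi+\nabla g\rangle=s_j\varphi'(w_j/s_j)+\nu(w_j-s_j).\tag{12}$$
There are three subcases.

- Suppose $D_i>s_i^2/100$. Then (8) and (12), applied to $j<i$, give $\|\nabla\Phi\|\ge s_i/10-s_i/20$.
- Suppose $D_i\le s_i^2/100$, and either $|w_i|\ge7\omega s_i$ or the bracket in $g$ equals $1$. A factor at its maximum has zero gradient, so $\nabla g=s_i\zeta'(w_i/s_i)u_i$ in both situations. Since $w_i<s_i$, (9) and (12) give $\langle u_i,\nabla\Phi\rangle\le-\omega s_i$.
- Otherwise $|w_i|<7\omega s_i$, $\|\Pi_iw\|>s_i$ and $W_i^M<s_i^2/50$. Then
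$$\Pi_{i+1}(\nabla\Phi+\nabla g)=\Pi_{i+1}(w-\nabla W_i^M)$$
has norm at least $(0.9-\sqrt{6/50})s_i$. Hence $\|\nabla\Phi\|\ge s_i/2$.

This proves (11). Since $H_M$ is bounded, $\Phi$ has a minimizer, and by (11) it is $z_M$. Smoothness gives $\Phi(w)-\Phi^*=O(\|w-z_M\|^2)$. Together with (11) and $\|z_M\|^2\le Ks_1^2$, this proves part 1.

**Proof of part 2.** The function $H_l$ is $O(1)$-smooth and takes values in $[0,4Ks_1^2]$. Its gradient is therefore $O(\sqrt Ks_1)$.

The terms $f_l$ and $g_l^l$ have gradient $O(s_l)$. At a given point, at most one other term of $H_l-H_{l-1}$ contributes. For some $j<l$, it has the form
$$g_j^l-g_j^{l-1}=s_j^2\,V\,\big[\chi(100W/s_j^2)-\chi(100(W+f_l)/s_j^2)\big],$$
where $W=W_j^{l-1}$, $|V|\le1$ and $\|\nabla V\|=O(1/s_j)$. Its gradient vanishes if $W\ge s_j^2/50$. Otherwise $\|\nabla W\|=O(s_j)$, $f_l=O(s_l^2)$ and $\|\nabla f_l\|=O(s_l)$. The product rule then bounds its gradient by $O(s_l^2/s_j+s_l)=O(s_l)$.

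**Proof of part 3.** If $f_l(w)>0$, then $w_l>\omega s_l$ and $\|\Pi_lw\|\le\|w-z_{l-1}\|<\sqrt{2AK}s_l$. Taking $\Lambda\ge\sqrt{2A}/\omega$, the hypothesis forces $f_l(w)=0$ for all $l>j$.

We have $\Phi^*=\Phi(z_M)=\varphi(1)\sum_ls_l^2$ and
$$\Phi(w)\ge\sum_l\big(w_l^2/2-f_l-g_l^M\big).$$
Each summand is at least $\varphi(1)s_l^2$. This is immediate if $g_l^M=0$, and otherwise the summand is at least $-40\omega^2s_l^2$. A summand with $f_l=0$ is at least $-4\omega^2s_l^2\ge(\varphi(1)+\frac15)s_l^2$. This proves the bound on the gap.

Now suppose also that $\rho_j(w)\le\frac12$, and that $g_i^l(w)>0$ for some $i>j$. Since $W_i^l(w)=0$, we get $\|\Pi_iw\|^2<2s_i^2$. Also $w_{i-1}\ge0.85s_{i-1}$. Therefore
$$\rho_{i-1}(w)\ge0.85/\sqrt{0.85^2+2}>\tfrac12,$$
which is a contradiction.

So all wells and links with index above $j$ vanish at $w$. They are nonnegative, so their gradients vanish too. For $i\le j\le l$, it follows that $\nabla g_i^l(w)=\nabla g_i^j(w)$. Taking $\Lambda$ large enough completes the proof. ∎

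## APPENDIX B: PROOF OF THEOREM 1

Since $P_t$ is nondecreasing, (1) implies, for $t<t'$,
$$P_{t'}\ge P_t+a\min\Big\{P_t,\ \sum_{t\le r<t'}I^r\Big\}.\tag{13}$$

### 1) Upper bound

Start at $0$. Each node with $I_k^t>0$ averages its estimates at the current iterate. It adds Gaussian noise of standard deviation $2C/(B\varepsilon)$ per coordinate, which is $\varepsilon^2/2$-zCDP [16]. Its message has total variance at most
$$\frac{C^2}{B}+\frac{4dC^2}{(B\varepsilon)^2}\le\frac{5C^2}{I_k^t}.$$
The server averages with weights $I_k^t/I^t$ and adds $\lambda w$. This estimates $\nabla F$ without bias and with variance at most $5C^2/I^t$. Rounds with $I^t=0$ are skipped.

Use the step size $\eta=\vartheta/(5L)$, where $\vartheta=\min\{1,I^t/P_t\}$. Let $e_t$ be the expected error, and suppose $e_t\le C^2/(\mu P_t)$, which holds at $t=0$. Assumptions 1 and 2 give
$$e_{t+1}\le(1-\eta\mu)e_t+\frac{5L\eta^2C^2}{2I^t}\le\frac{C^2}{\mu P_t}\Big(1-\frac{\vartheta}{10\kappa}\Big)\le\frac{C^2}{\mu P_{t+1}} .$$
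This proves (a).

### 2) Information in a private message

The next lemma is a zCDP analogue of inequalities in [18], [19].

**Lemma 5.** Let $\mathcal M$ be $\varepsilon^2/2$-zCDP on $B$ inputs, with $\varepsilon\le1$. Consider two product input laws whose corresponding factors are within total variation distance $p\le1$. The KL divergence between the output laws is at most $17(Bp\varepsilon)^2$.

*Proof.* Write each pair of factors as mixtures that share a component of weight $1-p$. The number $D$ of inputs not drawn from the shared component is $\mathrm{Binomial}(B,p)$.

Group privacy [16] bounds the output divergence by $D^2\varepsilon^2/2$ for inputs differing in at most $D$ places. If $Bp>\frac12$, joint convexity therefore gives the bound $\varepsilon^2\mathbb ED^2/2\le\frac32(Bp\varepsilon)^2$.

Suppose $Bp\le\frac12$. By joint convexity, the event $D\ge2$ contributes at most $\varepsilon^2\mathbb E[D(D-1)]\le(Bp\varepsilon)^2$.

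Given $D\le1$, the two output laws are $(1-\pi)\mathsf R+\pi\mathsf R_i$ for $i=1,2$. Here $\pi=Bp/(1-p+Bp)\le Bp$, and $\mathsf R$ is the output law given $D=0$. The inputs producing $\mathsf R_i$ and $\mathsf R$ can be coupled to differ in one place. The order-two privacy bound and joint convexity give $\chi^2(\mathsf R_i\|\mathsf R)\le e^{\varepsilon^2}-1\le2\varepsilon^2$.

Since KL divergence is at most $\chi^2$ divergence, the conditional divergence is at most
$$\frac{\pi^2}{1-\pi}\int\frac{(d\mathsf R_1-d\mathsf R_2)^2}{d\mathsf R}\le16(Bp\varepsilon)^2.\qquad∎$$

### 3) The random instance

Set
$$K=\Big\lfloor\frac{\kappa}{2\Lambda^2}\Big\rfloor,\quad\lambda=\frac L\Lambda,\quad s_1^2=\frac{\Delta}{4LK},\quad p_j=\frac{2Ls_j}{C},\quad\theta_j=\frac{10^{-4}}{p_j^2}.$$
Then $p_j\le1$ and $\theta_1=10^{-4}P_0K/\kappa\le P_0$. Also $\theta_j=\theta_1q^{j-1}$, where $q=K/(K-1)\le2$. Take $c_1=24\Lambda^2$ and $c_0\ge c_1$. The rate $a=c_1/\kappa$ then satisfies $q^2-1\le6/K\le a\le1$.

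Since $P_T\le P_0+Q$, we may assume $P_0\le\bar P\le P_0+Q$. Let $J$ be the first index with $\theta_J>16\bar P$, and put $M=J+K$. Then $\theta_{J+1}\le64\bar P$, and $M=O(K\log(2Q))\le d/2$.

Draw $u_1,\dots,u_M$ as a uniformly random orthonormal frame. Let $F=\lambda\Phi$ and $v_j=-\lambda\nabla H_j$, so that $\nabla\ell=v_M$. Lemma 4 gives Assumptions 1 and 2, together with
$$\|v_j\|\le C/2,\qquad\|v_j-v_{j-1}\|\le p_jC/2 .$$

We define *level-$j$ estimates* at a point $w$. They depend on the frame only through $u_1,\dots,u_j$, and each record uses fresh randomness.

*Messages with $B\varepsilon^2\le d$.* A record marks each index $j$ independently with probability $p_j$. Put $G_0=0$ and
$$G_j=\begin{cases}v_{j-1}+(v_j-v_{j-1})/p_j,&j\text{ is marked and }v_j(w)\ne v_{j-1}(w),\\ G_{j-1},&\text{otherwise.}\end{cases}$$
By induction, $\mathbb EG_j=v_j$ and $\|G_j\|\le C$. Also $\Pr\{G_j\ne G_{j-1}\}\le p_j$. The actual instance uses $G_M$.

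*Messages with $B\varepsilon^2>d$.* A record draws $\xi\sim\mathcal N(0,\frac{C^2}{16d}\mathrm{Id})$. The actual instance uses $v_M+\xi\mathbf 1\{\|\xi\|\le C/2\}$. The level-$j$ estimate is the projection of $v_j+\xi$ onto the ball of radius $C$.

The actual estimates satisfy Assumption 3. For every message,
$$\mathrm{KL}(\text{message at level }j\ \|\ \text{message at level }j-1)\le17\,d\,p_j^2\,I_k^t.\tag{14}$$
For the first kind of message this is Lemma 5. For the second, the Gaussian formula and data processing give the bound $2dp_j^2B$.

### 4) An auxiliary experiment

Run the protocol in phases $j=1,\dots,J$, each with an account that starts at zero. Once a round's queries are announced, proceed as follows.

- While some announced point has $\rho_j>\frac12$, end the current phase $j$ *early* and start the next one.
- Answer the round with estimates at the level of the current phase $j$, and add $I^t$ to that phase's account.
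- If the account has reached $\theta_j$, end phase $j$ as *paid* and start the next one.

Stop when phase $J$ ends or the protocol announces its output.

Until phase $l$ starts, the experiment uses only $u_1,\dots,u_{l-1}$. Given these vectors and the history, $u_l$ is uniform on the unit sphere of a subspace of dimension at least $d/2$. For $u$ uniform on the unit sphere of $\mathbb R^n$ and a unit vector $e$, we have $\Pr\{\langle u,e\rangle>\tau\}\le e^{-n\tau^2/2}$ [20].

Call a run *bad* in either of two cases:

- Some query or output, announced in a phase $j$, has $\rho_l>1/(\Lambda\sqrt K)$ for some $l>j$.
- Some record has $\|\xi\|>C/2$.

A union bound, the tail bound $\Pr\{\chi^2_d>4d\}\le e^{-d/2}$, and Assumption 4 give
$$\Pr\{\text{bad}\}\le(Q+1)Me^{-d/(4\Lambda^2K)}+Qe^{-d/2}\le\tfrac18 .$$

Couple the experiment and the actual run by giving them the same randomness. In a run that is not bad, every query answered at level $j$ meets both conditions of Lemma 4(3). Its level-$j$ estimate then equals the actual estimate. So the two runs coincide until the experiment stops.

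### 5) Phases rarely end early

Condition on the history at the start of phase $j$, including $u_1,\dots,u_{j-1}$. Continue at level $j$, ignoring the rule for early endings. Stop at the output, or upon announcement of the first round that would bring the account to $\theta_j$. Do not answer that round.

Let $\mathcal A$ be the event that some query of this continuation, including that last round, has $\rho_j>\frac12$. An early ending implies $\mathcal A$.

Let $\mathsf P$ be the joint law of $u_j$ and this transcript. Let $\mathsf P'$ be the corresponding law with answers at level $j-1$. The answered rounds have total information below $\theta_j$. The chain rule and (14) therefore give
$$\mathrm{KL}(\mathsf P\|\mathsf P')\le17dp_j^2\theta_j\le d/400 .$$
Under $\mathsf P'$, the transcript is independent of $u_j$. Hence $\mathsf P'(\mathcal A)\le(Q+1)e^{-d/16}\le e^{-d/20}$. Data processing, applied to the indicator of $\mathcal A$, yields
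$$\mathsf P(\mathcal A)\le\frac{d/400+\log2}{d/20}\le\frac1{10}.\tag{15}$$

### 6) Comparison with the recursion

Put $Z_0=0$. Let $Z_j=Z_{j-1}+1$ if phase $j$ ends early, and $Z_j=\max\{Z_{j-1}-1,0\}$ otherwise. By (15),
$$\mathbb E\,2^{Z_j}\le0.65\,\mathbb E\,2^{Z_{j-1}}+\tfrac12 .$$
Thus $\mathbb E\,2^{Z_J}\le2$, and $\Pr\{Z_J\ge5\}\le1/16$.

We claim that when phase $j$ ends, the precision is at least $\theta_jq^{-Z_j}$. This holds at the start, with $\theta_0=\theta_1/q$. An early ending leaves the claimed bound unchanged. By (13) and $1+a\ge q^2$, a paid phase takes precision $P$ to at least $\min\{q^2P,\theta_j\}$. By induction, this is at least $\theta_jq^{-Z_j}$.

If phase $J$ ended with $Z_J\le4$, the precision would be at least $\theta_J/16>\bar P$, which is excluded. So, with probability at least $3/4$, the run is not bad and phase $J$ never ends. In that event, Lemma 4(3) applies to the actual output and gives
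$$F(\hat w)-F^*\ge\frac\lambda5\sum_{l=J+1}^{J+K}s_l^2\ge\frac{\lambda Ks_{J+1}^2}{8}\ge\frac{p_{J+1}^2C^2}{128\Lambda^3\mu}\ge\frac{c_2C^2}{\mu\bar P}.$$
The last step uses $\theta_{J+1}\le64\bar P$. By averaging, the same probability bound holds for some fixed frame. ∎

## APPENDIX C: PROOF OF THEOREM 2

**Lower bound.** By (2) and Cauchy–Schwarz, $\sum_t\sqrt{I_k^t}\le x_k$. Hence $\sum_tI_k^t\le x_k^2$. Since $\varepsilon\le1$, we also have $\sum_tI_k^t\le n_k/d$. Finally,
$$\min\{B,B^2\varepsilon^2/d\}\le(B^2)^{2/3}(\varepsilon^2/d)^{1/3},$$
so Hölder's inequality gives $\sum_tI_k^t\le(n_k^2m_k/d)^{1/3}$. Altogether, $\sum_tI_k^t\le y_k$.

Take $a=c_1/\kappa\le1$. If the precision ever reaches $P^*$, it is at most $2P^*$ at the first such time. From then on,
$$\sqrt{P_{t+1}}-\sqrt{P_t}\le\frac a2\sum_k\min\Big\{\sqrt{P_t},\frac{I_k^t}{\sqrt{P_t}}\Big\}\le\frac a2\sum_k\min\Big\{\sqrt{I_k^t},\frac{I_k^t}{\sqrt{P^*}}\Big\}.$$
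These increments sum to at most
$$\frac a2\sqrt{P^*}\sum_kS(b_k,P^*)\le\frac{c_1}2\sqrt{P^*}.$$
Thus $P_T\le(\sqrt2+c_1/2)^2P^*$ on every transcript, and Theorem 1(b) applies.

**Upper bound.** For a bundle with $m_k>0$, the definition of $r_k$ gives $r_k\le n_k$ and $x_k^2/r_k\ge y_k/2$. Every piece $(n',m')$ has $n'\ge1$, $m'\le1$ and $m'\sqrt{n'}\le d$.

Each expenditure is either a whole untouched piece or has size at least $h_0\ge1$. In both cases $fn'\ge1$, so rounding reduces $B$ by at most half. Also $B\varepsilon^2\le d$. An expenditure of size $\sigma$ therefore carries information at least $\sigma^2/4$. The constraints (2) hold by construction.

Step $\tau$ supplies total information at least $h_\tau^2/4$. By (13) with $a=1/(10\kappa)$, the precision before step $\tau$ is at least $h_\tau^2$. If the loop ends with $h_\tau^2\ge P^*$, Theorem 1(a) finishes the proof.

Otherwise it stops by rule 3, at some $h=h_\tau$. Consider the potential $\sum\min\{\sigma,\sigma^2/h\}$, summed over the remaining sizes $\sigma$ of the pieces.

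- Initially it is at least $\frac h2\sum_kS(b_k,h^2)$.
- Step $i<\tau$ lowers it by at most $4h_i$. Under rule 1, the summand is $2$-Lipschitz and at most $2h_i$ is spent. Under rule 2, the loss is at most $2h_i^2/h$.
- At termination it is at most $h$.

The geometric sum satisfies $\sum_{i<\tau}h_i\le120\kappa h$. Hence $\sum_kS(b_k,h^2)\le1000\kappa$. By (5), $P^*\le10^6h^2$, and Theorem 1(a) again applies. ∎

## APPENDIX D: PROOF OF THEOREM 3

**(a)** Call $S(b_k,P^*(b))/\kappa$ the *share* of node $k$. Let node $k$ deviate from $b_k$ to $b_k\vee b_k^\circ$, and let $P'$ be the new clearing precision. This deviation uses only the node's own information. By (3), it adds cost at most $E_k(b_k^\circ)$.

The deviation never lowers the node's share. If $P'=P^*(b)$, this follows from monotonicity of the score. If $P'>P^*(b)$, the shares now sum to one, and no other node's share has increased.

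Write $V=P^-(b^\circ)$ and consider the event $P^*(b)<V/64$. On it, $V>64P_0$. Put $\sigma_k=S(b_k^\circ,V)/\kappa$. The definition of $P^-$ gives
$$\sum_{i\ne k}\sigma_i\ge1\quad\text{for every }k.\tag{16}$$

If $P'\le V/4$, then by (5) the deviator's share is at least $2\sigma_k$. If $P'>V/4$, then $P'>16P^*(b)$. By (5), the other shares then total at most $1/4$, so the deviator's share is at least $3/4$.

We next check that
$$\sum_k\min\{\tfrac34,\,2\sigma_k\}\ge\tfrac32 .$$
This is immediate if two terms equal $3/4$. Otherwise, omit the largest term and apply (16).

The original shares sum to at most one. On our event, the payment gains from the $N$ separate deviations therefore total at least $R/2$. Off the event, they are nonnegative. Summing the equilibrium inequalities gives
$$\frac R2\Pr\{P^*(b)<V/64\}\le\mathbb E\sum_kE_k(b_k^\circ).$$

**(b)** Let $V>P_0$ be any number such that, for every $k$, some profile that omits $k$ and costs at most $R/40$ has clearing precision at least $V$.

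Take one such profile $b^1$, and let $k$ be its node with the highest score at precision $V$. Take another such profile $b^2$ that omits this $k$. By (3), $b^\circ=b^1\vee b^2$ costs at most $R/20$.

Removing $k$ from $b^\circ$ leaves a profile that dominates $b^2$. Removing any other node leaves at least half of the total score of $b^1$ at $V$, hence at least $\kappa/2$. By (5), $P^-(b^\circ)\ge V/4$. Part (a) now gives $P^*(b)\ge V/256$ with probability at least $9/10$.

Let $V$ increase to its supremum $\bar V$. If no such $V$ exists, put $\bar V=P_0$. In either case, $P^*(b)\ge\bar V/256$ with probability at least $9/10$.

The lower bound of Theorem 2 gives $\mathrm{OPT}=\Omega(C^2/(\mu\bar V))$. Its upper bound shows that, on this event, Algorithm 1 has expected error $O(C^2/(\mu\bar V))=O(\mathrm{OPT})$. ∎
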